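\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{The Integrality Gap Is the Price of Efficient Online Prediction\\ with Metric Labeling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

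\begin{document}
\maketitle

\begin{abstract}
In the framework of Rakhlin and Sridharan, a forecaster predicts the labels of $V$ items and competes with all labelings of small constraint cost. Their efficient forecasters are improper and never round a fractional solution, yet their regret bounds contain an integrality gap. For metric labeling with $\kappa$ labels, the bound is $O(\log\kappa)$ times the Rademacher complexity of the benchmark. We prove that this factor is optimal among all polynomial-time forecasters, even if an additive term $V^{1-\delta}$ is allowed. More precisely, when the Rademacher complexity grows at most as the $p$th power of the budget, $0<p\le1$, the best possible factor is $\Theta((\log\kappa)^p)$. The assumptions are worst-case: the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The proof is a reduction that turns hardness of approximation over any label metric into a regret lower bound over a larger metric, and loses only an absolute constant. In contrast, signed graphs and linear unique games admit a constant factor, although they are inapproximable.
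\end{abstract}

\section{Introduction}

Imagine a retailer who must guess which of $\kappa$ products each of $V$ customers will choose. The customers arrive one at a time, and each choice is observed after the guess. The retailer has a notion of distance between products, knows the social network, and expects friends to choose nearby products. These beliefs can be summarized by a metric labeling cost \cite{KT02}. Let $\F_K$ be the set of labelings of cost at most $K$. The retailer's regret is the number of mistakes in excess of those made by the best member of $\F_K$.

Rakhlin and Sridharan \cite{RS15} showed that, with unlimited computation, regret at most $2\,\Rad(\F_K)$ is attainable, where $\Rad$ denotes Rademacher complexity. They then replaced $\F_K$ by a level of the Lasserre hierarchy. The resulting method is efficient, and an integrality gap enters its guarantee, either as a factor on the budget $K$ or as a factor on $\Rad(\F_K)$. The second form assumes that $\Rad(\F_{\alpha K})\le\alpha^p\,\Rad(\F_K)$ for all $\alpha\ge1$ and some $p\le1$. For the retailer it gives $O(\log\kappa)\,\Rad(\F_K)$. The lower bounds in \cite{RS15} are information-theoretic and do not involve the gap.

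Must an efficient forecaster pay this factor? There are good reasons for doubt. The forecaster never has to output a labeling of low cost. Rademacher complexity tests a relaxation on random linear objectives, whereas gaps are witnessed by carefully designed ones. Moreover, the revealed labels are hints about the solution, which an approximation algorithm does not receive. Indeed, improper methods achieve near-optimal regret for several problems whose offline versions are hard \cite{HKS12,Chr14}.

We show that the factor must be paid. Under the growth condition above, the best guarantee available in polynomial time, for the worst metric on $\kappa$ labels, is
\begin{equation}\label{eq:headline}
\En[\Reg]\ \le\ \Theta\big((\log\kappa)^p\big)\cdot\Rad(\F_K)+O(\sqrt V).
\end{equation}
The upper bound is essentially that of \cite{RS15}, and a linear program attains it. Our contribution is the lower bound, which holds even with $V^{1-\delta}$ in place of $\sqrt V$. It assumes $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and the Unique Games Conjecture (UGC) \cite{Kho02}. A proof of the UGC has recently been announced \cite{Ope26}; we keep it as an explicit hypothesis. Under a stronger circuit assumption, the lower bound extends to running time $2^{V^{\Omega(1)}}$, and so to polynomially many levels of the hierarchy.

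The construction starts from instances whose optimum is hard to approximate within a factor $g$. We place one instance at each leaf of a binary tree of labels. Exactly one of them is cheap, and the constraints ask the items to spell out the path to that leaf. We then take many independent blocks of this kind. The benchmark can afford a wrong path in only an $O(1/g)$ fraction of the blocks, so only these contribute to its Rademacher complexity. An efficient forecaster cannot recognize the cheap leaf, and must learn the path from noisy labels in every block.

To our knowledge, no matching computational lower bound was known for the guarantees of \cite{RS15}. The closest result is due to Awasthi, Charikar, Lai and Risteski \cite{ACLR15}, who determined the dependence on the number of labels for efficient online local learning, assuming hardness of planted clique. They asked whether NP-hardness or the UGC could be used instead. We obtain a tight bound of that kind for a different model, and do not settle their question. Other lower bounds for improper learners also tend to rest on average-case assumptions \cite{DLS14,ABH26}, and there are barriers to worst-case reductions in the PAC setting \cite{ABX08}. Here the benchmark is part of the input, so some worst-case hardness is to be expected. The difficulty is to recover the full gap, relative to Rademacher complexity, using only metric constraints and respecting the growth condition. The offline hardness that we start from is due to \cite{KKMR09,MNRS08}.

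Section~\ref{sec:setting} fixes the model, and Section~\ref{sec:upper} states the upper bound to be matched. Section~\ref{sec:gap} prepares the hard instances, which Section~\ref{sec:tree} assembles into a prediction problem. The general reduction is Theorem~\ref{thm:reduction} in Section~\ref{sec:lower}. Section~\ref{sec:examples} derives the main result, Theorem~\ref{thm:main}, and gives an example in which the gap can be removed. Supporting statements are proved in the appendix.

\paragraph{Notation} We write $[n]=\{1,\ldots,n\}$, and $J_{1:\ell}$ for the first $\ell$ bits of a string $J$. Total variation distance is denoted by $\mathrm{TV}$. The size of a Boolean circuit does not count negations.

\section{Setting}\label{sec:setting}

Let $\Y$ be a set of $\kappa$ labels. An instance $I$ specifies a nonnegative cost for every labeling $f\in\Y^V$, and $\opt(I)$ is the least cost. Put
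\[
\F_K=\{f:\cost(f)\le K\},\qquad
\Rad(\F_K)=\En_\epsilon\max_{f\in\F_K}\sum_{v=1}^V\epsilon_{v,f(v)},
\]
where the $\epsilon_{v,y}$ are independent uniform signs. The forecaster receives $(I,K)$. On round $t\in[V]$ it predicts $\pred_t\in\Y$ and then sees $y_t\in\Y$. Its regret is
\[
\Reg=\sum_{t=1}^V\ind{\pred_t\ne y_t}-\min_{f\in\F_K}\sum_{t=1}^V\ind{f(t)\ne y_t}.
\]
This is the case of \cite{RS15} in which all constraints are announced at the outset. A lower bound for it applies to evolving constraints as well.

\begin{example}[Metric Labeling]
For a metric $\rho$ on $\Y$, an instance over $(\Y,\rho)$ consists of rational assignment costs $a_v(y)\ge0$ and edge weights $w_{uv}\ge0$, written in binary, and
\[
\cost(f)=\sum_v a_v(f(v))+\sum_{\{u,v\}}w_{uv}\,\rho(f(u),f(v)).
\]
Scaling the coefficients and $K$ together places the weights in $[0,1]$, if desired.
\end{example}

\begin{example}[Group Shifts]\label{ex:group}
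Let $\Y$ be a finite group. Each edge $(u,v)$ has a weight $w_{uv}\ge0$ and an element $\pi_{uv}\in\Y$, and $\cost(f)=\sum w_{uv}\ind{f(u)\ne\pi_{uv}f(v)}$. The group $\mathbb Z_2$ gives signed graphs, and $\mathbb Z_\kappa$ gives linear unique games.
\end{example}

We give a name to the hypothesis of \cite[Theorem 5]{RS15}.

\begin{definition}
For $p\in(0,1]$ and $K>0$, the pair $(I,K)$ is \emph{$p$-regular} if $\F_K\neq\emptyset$ and $\Rad(\F_{\alpha K})\le\alpha^p\,\Rad(\F_K)$ for all $\alpha\ge1$.
\end{definition}

Forecasters may be randomized and improper. Running time is counted over all rounds. By adding a clock, we may assume that a forecaster respects its time bound and outputs labels on every input, even when $\F_K$ is empty.

\section{Regret Bounds Based on Unbiased Rounding}\label{sec:upper}

Identify a labeling $f$ with the $V\times\kappa$ matrix $M_f$ whose entries are $\ind{f(v)=y}$. Let $\M$ be a compact set of row-stochastic matrices containing $M_f$ for all $f\in\F_K$. The random playout method of \cite[Lemma 2]{RS15} maximizes $\kappa$ linear functions over $\M$ per round and guarantees
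\begin{equation}\label{eq:playout}
\En[\Reg]\le2\,\En_\epsilon\max_{M\in\M}\langle\epsilon,M\rangle .
\end{equation}

\begin{proposition}\label{prop:upper}
Let $\beta\ge1$. Suppose that every $M\in\M$ equals $\En M_f$ for some random labeling $f$ with $\En\,\cost(f)\le\beta K$. If $(I,K)$ is $p$-regular, then this method satisfies
\[
\En[\Reg]\le6\beta^p\,\Rad(\F_K)+4\sqrt V .
\]
\end{proposition}

This is a variant of \cite[Theorem 5]{RS15}. The proof there exchanges an expectation with a maximum over ranges of the cost. We justify that step by concentration, which produces the term $4\sqrt V$.

For metric labeling, take the earthmover relaxation
\[
\M=\Big\{M:\ \sum_v\langle a_v,M_v\rangle+\sum_{\{u,v\}}w_{uv}\,\mathrm{EMD}_\rho(M_u,M_v)\le K\Big\},
\]
where $M_v$ is a row of $M$ and $\mathrm{EMD}_\rho$ is the transportation distance. The rounding of \cite{CKNZ04}, with the tree embeddings of \cite{FRT04}, preserves the marginals $M_v$ and satisfies $\En\rho(f(u),f(v))\le O(\log\kappa)\,\mathrm{EMD}_\rho(M_u,M_v)$. Thus $\beta=O(\log\kappa)$, which proves the upper bound in \eqref{eq:headline}.

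\section{Indistinguishable Instances}\label{sec:gap}

Fix an integer-valued metric $(X,d)$ with $k\ge2$ points and diameter $\Lambda$. Fix an integer $g\ge2$ and put $A=2\Lambda g$.

\begin{definition}
An \emph{$n$-instance} is a metric labeling instance over $(X,d)$ with $n$ nodes, whose coefficients are multiples of $2^{-n}$ in $[0,2^n]$, together with a \emph{reference labeling} $h$ of cost at most $A$. It is \emph{cheap} if $\opt\le1$ and \emph{expensive} if $\opt\ge g$. The problem $\Gap_n$ is to tell cheap $n$-instances from expensive ones.
\end{definition}

Supplying the reference labeling does not make the problem easier.

\begin{lemma}\label{lem:normal}
Distinguishing $\opt\le1$ from $\opt\ge g+1$, for instances over $(X,d)$ of description length $\nu$, reduces in polynomial time to $\Gap_n$ with $n=\Lambda\nu+g$.
\end{lemma}

Next we pass from worst-case hardness to a pair of hard distributions. This use of the minimax theorem is standard \cite{LY94,Imp95}. The distributions need not be efficiently samplable, which is why our assumptions concern circuits.

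\begin{lemma}\label{lem:minimax}
There is a constant $C_X$ with the following property. Let $s\ge1$ and $\eta\in(0,1)$, and suppose that $\Gap_n$ has no circuit of size $C_Xn^3s/\eta^2$. Then there are distributions $\mu_{\rm ch}$ on cheap and $\mu_{\rm ex}$ on expensive $n$-instances under which the acceptance probabilities of any circuit of size $s$ differ by at most $\eta$.
\end{lemma}

\section{A Tree of Labels}\label{sec:tree}

Fix $p\in(0,1]$ and $\kappa\ge2g(k+1)$. In this section and the next, constants hidden in asymptotic notation may depend on $X,g,p,\kappa$. Set
\[
D=\lceil\log_2g\rceil,\qquad g'=\lceil gD^{1/p}\rceil,\qquad \Delta=\max\{2A\Lambda,\ Dg'\}.
\]

\paragraph{The metric} Take the tree of binary strings of length at most $D$. The edge from a string of length $\ell$ to its parent has length $\Delta^{D+1-\ell}$. At each leaf $j\in\{0,1\}^D$, attach a copy $X_j$ of $X$ by identifying one of its points with $j$. This gives fewer than $2^D(k+1)\le\kappa$ points. Bring the number to $\kappa$ by attaching extra points to the root with edges of length one. Let $(\Y,\rho)$ be the resulting shortest-path metric. It agrees with $d$ on each $X_j$, and distinct copies are at distance at least $\Delta$. It does not depend on the number of items.

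\paragraph{The instance} Given $n,m\ge1$, let $N$ be the least power of $4$ with $\sqrt N\ge g2^Dn$, and put
\[
R_*=mD\sqrt N,\qquad V_0=m(DN+2^Dn),\qquad U=3mg\,V_0^{\lceil1/p\rceil}.
\]
The regret will be of order $R_*$, and $U$ serves as a prohibitive cost. From a tuple $(I_j)_{j\in\{0,1\}^D}$ of $n$-instances we build a \emph{block} as follows.
\begin{enumerate}
\item For each $\ell\in[D]$ there is a group $G_\ell$ of $N$ \emph{signal nodes}. Their assignment cost is $0$ on strings of length $\ell$ and $U$ on all other labels. One node $z_\ell\in G_\ell$ is joined to the rest of its group by edges of weight $U$.
\item For $\ell<D$, the nodes $z_\ell$ and $z_{\ell+1}$ are joined by an edge of weight $1/(D\Delta^{D-\ell})$.
\item For each leaf $j$ there is a copy of the nodes and weighted edges of $I_j$. A node $v$ of this copy has its original assignment cost $a_v$ on $X_j$, cost $0$ on the leaves $j'\ne j$, and cost $U$ elsewhere. It is joined to $z_D$ by an edge of weight $b_v/(2A\Lambda)$, where
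\[
b_v=a_v(h(v))+\sum_uw_{uv}\,d(h(u),h(v))
\]
is computed in $I_j$ from its reference labeling $h$.
\end{enumerate}
The full instance is the disjoint union of $m$ blocks, which have $V_0$ nodes in total, and $P=\lceil2^{12}R_*g^{-p}\rceil$ isolated nodes with zero assignment costs. Signal nodes are presented first, block by block, in the order $G_1,\ldots,G_D$. The number of nodes is $V=V_0+P=\Theta(mn^2)$, and the description has length polynomial in $V$.

A block is \emph{planted at $J$} if $I_J$ is cheap and every other $I_j$ is expensive. An instance is \emph{planted} if each of its blocks is planted at some leaf.

\begin{lemma}\label{lem:block}
Consider a block planted at $J$.
\begin{enumerate}
\item[(i)] Some labeling of cost at most $3$ assigns $J_{1:\ell}$ to all of $G_\ell$, for every $\ell$.
\item[(ii)] A labeling of cost less than $U$ assigns a single string $\sigma_\ell\in\{0,1\}^\ell$ to each $G_\ell$. If $(\sigma_1,\ldots,\sigma_D)$ is not a path in the tree, the cost is at least $g'$. If it is a path and $\sigma_D\ne J$, the cost is at least $g$.
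\end{enumerate}
\end{lemma}

A budget of $3m$ therefore suffices for the planted paths, and permits deviations in at most $3m/g$ blocks. The next lemma converts this into a bound at every budget.

\begin{lemma}\label{lem:rad}
For a planted instance, let $\phi(T)$ be the Rademacher complexity of the labelings of the $V_0$ block nodes that have cost at most $T$. Then $\phi(3m\alpha)\le13R_*(\alpha/g)^p$ for all $\alpha\ge1$.
\end{lemma}

This lemma explains the choice of depth. Per deviating block, the benchmark has about $\log g$ bits of freedom in selecting the block, and $D$ bits in selecting the leaf. The forecaster pays only for the second kind of uncertainty. Taking $D\approx\log g$ balances the two, whereas $D=1$ would lose a factor $\sqrt{\log g}$.

Regularity requires one more step, because $\Rad(\F_K)$ is a step function of $K$ and could jump just above the chosen budget. We cannot tune $K$ to the instance, since its value might then reveal the planted leaves. The isolated nodes ensure that a single budget works for most instances.

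\begin{lemma}\label{lem:budget}
For any distribution on planted instances with parameters $n,m$, there is a rational $K\in[3m,\,3m2^{1/p}]$ with $O(n+\log m)$ bits such that $(I,K)$ is $p$-regular with probability at least $15/16$. Moreover, every planted instance satisfies
\[
2^{11}R_*g^{-p}\le\Rad(\F_K)\le2^{13}R_*g^{-p}.
\]
\end{lemma}

\section{A Lower Bound Based on Hardness of Approximation}\label{sec:lower}

We can now state the reduction, which uses no complexity assumption. Its adversary descends the tree one level at a time, as in the lower bound of Ben-David, P\'al and Shalev-Shwartz \cite{BPS09} for Littlestone trees. The difference is that most paths of our tree are too costly for the benchmark, and only computational limits keep the forecaster from discarding them.

\begin{theorem}\label{thm:reduction}
Let $X,g,p,\kappa$ and $(\Y,\rho)$ be as above. There is a constant $C$ such that the following holds for all $n,m\ge1$. Suppose that a forecaster runs in time $\tau\ge V$ on the inputs constructed with parameters $n,m$, and that $\Gap_n$ has no circuit of size $\tau^C$. Then there are a $p$-regular pair $(I,K)$ over $(\Y,\rho)$, with $V=\Theta(mn^2)$ nodes, and a fixed label sequence for which
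\[
\En[\Reg]\ge2^{-18}g^p\,\Rad(\F_K)\qquad\text{and}\qquad\Rad(\F_K)\ge\frac{V}{Cn}.
\]
\end{theorem}

\begin{proof}
Building an instance from its $n$-instances, and simulating the forecaster on it with a budget of $O(n+\log m)$ bits, can be done by a circuit of size $s=\tau^{O(1)}$. Since $n,m\le\tau$, for large enough $C$ we may apply Lemma~\ref{lem:minimax} with this $s$ and $\eta=1/(16m)$. Let $\mu_{\rm ch},\mu_{\rm ex}$ be the resulting distributions.

In the \emph{planted experiment}, draw independent uniform leaves $J^1,\ldots,J^m$. In block $i$, draw the $n$-instance at $J^i$ from $\mu_{\rm ch}$ and the others from $\mu_{\rm ex}$, all independently. Fix the budget $K$ that Lemma~\ref{lem:budget} provides for this distribution. By Lemma~\ref{lem:block}(i), there is $f^*\in\F_K$ with $f^*(t)=J^i_{1:\ell}$ for every node $t$ in group $G_\ell$ of block $i$.

Put $\theta=1/(8\sqrt N)$. Independently for each signal node $t$, let $y_t=f^*(t)$ with probability $1/2+\theta$, and otherwise let $y_t$ be the sibling of $f^*(t)$ in the tree. On the remaining nodes let $y_t=f^*(t)$. Let $L\in[0,1]$ be the fraction of the $mDN$ signal rounds on which $\pred_t\ne f^*(t)$.

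Condition on $I$ and $J=(J^1,\ldots,J^m)$. On a signal round, $y_t$ is then independent of $\pred_t$, and any prediction other than $f^*(t)$ is correct with probability at most $1/2-\theta$. On the other rounds $f^*$ makes no mistakes. Comparing with $f^*$ gives
\begin{equation}\label{eq:regL}
\En[\Reg\mid I,J]\ \ge\ 2\theta\,mDN\,\En[L\mid I,J]\ =\ \frac{R_*}{4}\,\En[L\mid I,J].
\end{equation}

To bound $\En L$, consider the \emph{null experiment}, in which all $n$-instances are drawn from $\mu_{\rm ex}$. The budget is the same $K$. The leaves and the signal labels are generated as before, and we stop after the signal rounds. On these rounds $f^*$ depends only on $J$, so $L$ is still defined.

In the null experiment $I$ is independent of $J$. Consider a round in group $G_\ell$ of block $i$. Condition on $I$, on $J^i_{1:\ell-1}$ and on all labels preceding this group. The $\ell$th bit of $J^i$ is still uniform. The forecaster's only information about it consists of fewer than $N$ independent bits, each equal to it with probability $1/2+\theta$. The relative entropy between the two possible laws of one such bit is
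\[
2\theta\ln\frac{1+2\theta}{1-2\theta}\le16\theta^2 .
\]
By Pinsker's inequality, the two laws of the observations are within total variation $\sqrt{8N\theta^2}<1/2$. Hence $\pred_t\ne f^*(t)$ with probability at least $1/4$, and $\En_{\rm null}L\ge1/4$.

Pass from the null to the planted experiment in $m$ steps, where step $i$ changes the law of the $n$-instance at leaf $J^i$ of block $i$. Note that $\En L$ is the probability that $\pred_t\ne f^*(t)$ on a uniformly random signal round $t$. To analyze step $i$, fix $t$, the leaves, the signal labels, the forecaster's coins and all the other $n$-instances. The event $\pred_t\ne f^*(t)$ is then decided by a circuit of size $s$ whose input is the remaining $n$-instance. This circuit needs no optimal labeling, because the signal rounds come first. Each step therefore changes $\En L$ by at most $\eta$, and
\[
\En_{\rm planted}L\ge\frac14-m\eta=\frac3{16}.
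\]

The pair $(I,K)$ fails to be $p$-regular with probability at most $1/16$, and $L\le1$. So some outcome $(I,J)$ has $(I,K)$ $p$-regular and $\En[L\mid I,J]\ge1/8$. By \eqref{eq:regL}, its expected regret is at least $R_*/32$, and by averaging this also holds for some fixed label sequence. Finally, Lemma~\ref{lem:budget} gives $R_*/32\ge2^{-18}g^p\,\Rad(\F_K)$ and $\Rad(\F_K)\ge R_*/g\ge mn=\Omega(V/n)$.
\end{proof}

We make two observations. First, the parameters play separate roles: $n$ sets the computational difficulty, and $m$ sets the horizon. Taking $m$ much larger than $n$ makes $\Rad(\F_K)$ nearly linear in $V$, so the lower bound cannot be absorbed into a small additive term.

Second, enough computation does remove the factor on these instances. A block has only $2^{O(n)}$ labelings of cost less than $U$, and $K<U$. Let $\M$ consist of the marginals obtained by choosing, for each block and each isolated node, a distribution over such labelings, with total expected cost at most $K$. This is a linear program of size $2^{O(n)}\mathrm{poly}(V)$, and Proposition~\ref{prop:upper} applies to it with $\beta=1$.

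\section{Examples}\label{sec:examples}

\paragraph{Metric Labeling} Karloff, Khot, Mehta and Rabani \cite{KKMR09} proved that the earthmover relaxation has integrality gap $\Omega(\log k)$ with $k$ labels. Manokaran, Naor, Raghavendra and Schwartz \cite{MNRS08} convert a gap instance into Unique Games hardness over the same label metric; see \cite{EVW13} for a generalization. After scaling, the two results give the following statement.
\begin{quote}
Under the UGC there is $c_0>0$ such that, for every large $k$, there is an integer-valued metric on $k$ points over which it is NP-hard to distinguish $\opt\le1$ from $\opt\ge c_0\log k$.
\end{quote}
Any infinite assignment costs can be replaced by $\lceil c_0\log k\rceil$ without affecting either case.

\begin{theorem}\label{thm:main}
Assume the UGC. There is an absolute constant $c>0$ such that, for every large $\kappa$ and every $p\in(0,1]$, some metric on $\kappa$ labels has the following properties. Consider the guarantee
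\begin{equation}\label{eq:guarantee}
\En[\Reg]\le c\,(\log\kappa)^p\,\Rad(\F_K)+O(\zeta(V)),
\end{equation}
required for all $p$-regular pairs $(I,K)$ over this metric and all label sequences.
\begin{enumerate}
\item[(a)] If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, no polynomial-time forecaster satisfies \eqref{eq:guarantee} with $\zeta(V)=V^{1-\delta}$, for any $\delta>0$.
\item[(b)] Suppose that, for some $\gamma>0$, 3SAT on formulas of length $\nu$ has no circuits of size $2^{O(\nu^\gamma)}$. Then for every $\delta>0$ there is $\gamma'>0$ such that (a) extends to running time $2^{V^{\gamma'}}$ times a polynomial. Moreover, for some constant $b$, no polynomial-time forecaster satisfies \eqref{eq:guarantee} with $\zeta(V)=V/(\log V)^b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ be the hard metric on $k=\lfloor\sqrt\kappa/2\rfloor$ points, and let $g=\min\{k,\lfloor c_0\log k\rfloor-1\}$. For large $\kappa$ we have $g\ge2$, $2g(k+1)\le\kappa$, and $g\ge c_1\log\kappa$ with an absolute $c_1\in(0,1]$. Take the metric of Section~\ref{sec:tree} and $c=2^{-19}c_1$, so that $c(\log\kappa)^p\le2^{-19}g^p$. The conclusion of Theorem~\ref{thm:reduction} then implies
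\[
\En[\Reg]-c\,(\log\kappa)^p\,\Rad(\F_K)\ \ge\ 2^{-19}\Rad(\F_K)\ =\ \Omega(V/n).
\]
Suppose that a forecaster satisfies \eqref{eq:guarantee}, and that $m=m(n)$ is chosen so that $\zeta(V)=O(V/n^2)$. The last display is then impossible for large $n$. Hence $\Gap_n$ has circuits of size $\tau^C$ for all large $n$.

For (a), take $m=n^{\lceil2/\delta\rceil}$. Then $V^\delta\ge n^2$ and $\tau=n^{O(1)}$. By Lemma~\ref{lem:normal}, this gives $\mathsf{NP}\subseteq\mathsf{P/poly}$.

For (b), formulas of length $\nu$ reduce to $\Gap_n$ with $n\le\nu^{O(1)}$. So there is $\gamma_1>0$ such that $\Gap_n$ has no circuits of size $2^{O(n^{\gamma_1})}$. With $m$ as in (a), we have $V=n^{O(1)}$, and a small enough $\gamma'$ gives $\tau=2^{O(n^{\gamma_1})}$, a contradiction. For the last claim, take $m=\lceil2^{n^{\gamma_1}}\rceil$ and $b=2/\gamma_1$. Then $(\log V)^b=\Omega(n^2)$, and again $\tau=2^{O(n^{\gamma_1})}$.
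\end{proof}

Together with Section~\ref{sec:upper}, this establishes \eqref{eq:headline}. It also rules out moving the loss into the budget, which is the form of \cite[Theorem 3]{RS15}. Indeed, $\Rad(\F_{\alpha K})\le\alpha\,\Rad(\F_K)$ on $1$-regular pairs, so the case $p=1$ gives the following.

\begin{corollary}
Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and let $\kappa$ be large. Suppose that a polynomial-time forecaster guarantees $\En[\Reg]\le\lambda\,\Rad(\F_{\alpha K})+O(V^{1-\delta})$ on all metric labeling instances with $\kappa$ labels and $\F_K\ne\emptyset$, where $\alpha\ge1$ and $\lambda,\delta>0$. Then $\lambda\alpha>c\log\kappa$.
\end{corollary}

Our lower bound concerns the worst metric on $\kappa$ labels. It does not determine the best factor for each individual metric, and it does not exclude a smaller factor with additive term $\varepsilon V$ for constant $\varepsilon>0$.

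\paragraph{Signed Graphs and Linear Unique Games} Inapproximability alone does not imply a result like Theorem~\ref{thm:main}. Under the UGC, the cost in Example~\ref{ex:group} has no constant-factor approximation, even for $\mathbb Z_2$ \cite{Kho02}. For such constraints, \cite{RS15} enlarge the budget by the inverse of a Laplacian eigenvalue, and \cite{RS16} leave open the loss incurred by their quadratic relaxation for signed graphs. On regular instances a linear program loses only a constant. The proof uses the classical switching operation on signed graphs, applied with a labeling that the forecaster never computes.

\begin{proposition}\label{prop:group}
For group shift constraints, a polynomial-time forecaster guarantees $\En[\Reg]\le18\,\Rad(\F_K)+4\sqrt V$ on all $1$-regular pairs, for every graph and every finite group.
\end{proposition}

Thus linear unique games admit a constant factor, although unique games are the source of the hardness in Theorem~\ref{thm:main}. Under group shifts, one cheap labeling allows every fractional solution to be rounded. With metric constraints, a cheap labeling at one leaf of the tree gives no help at the other leaves.

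\appendix
\section{Proofs}

We use two standard facts \cite{BLM13}. Let $Z=\max_{a\in\mathcal A}\langle\epsilon,a\rangle$, where $\mathcal A$ is a finite set of vectors of Euclidean norm at most $r$. Then
\begin{equation}\label{eq:standard}
\En Z\le r\sqrt{2\ln|\mathcal A|}\qquad\text{and}\qquad\mathrm{Var}(Z)\le2r^2 .
\end{equation}
The first is the finite class lemma, and the second follows from the Efron--Stein inequality.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
Fix $f^*\in\F_K$ and write $R=\beta^p\,\Rad(\F_K)$. For $i\ge0$ let
\[
Z_i=\max_{f\in\F_{2^i\beta K}}\langle\epsilon,M_f-M_{f^*}\rangle\ \ge0 .
\]
Regularity gives $\En Z_i\le2^iR$. By \eqref{eq:standard}, $\mathrm{Var}(Z_i)\le4V$, so $\En(Z_i-\En Z_i)_+=\frac12\En|Z_i-\En Z_i|\le\sqrt V$.

Given $M\in\M$ and its random labeling $f$, let $q_i$ be the probability that $2^{i-1}\beta K<\cost(f)\le2^i\beta K$. Then $\sum_{i\ge1}2^{i-1}q_i\le1$, and hence
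\[
\langle\epsilon,M-M_{f^*}\rangle\le Z_0+\sum_{i\ge1}q_iZ_i\le Z_0+\sup_{i\ge1}2^{1-i}Z_i
\le Z_0+2R+\sum_{i\ge1}2^{1-i}(Z_i-\En Z_i)_+ .
\]
The right side does not depend on $M$ and has expectation at most $3R+2\sqrt V$. Since $\En\langle\epsilon,M_{f^*}\rangle=0$, the claim follows from \eqref{eq:playout}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:normal}}]
The instance has at most $\nu$ nodes and at most $\nu$ nonzero coefficients, each at most $2^\nu$. Round the coefficients down to multiples of $2^{-n}$, and add isolated nodes of zero cost to reach $n$ nodes. The cost of any labeling decreases by at most $\Lambda\nu2^{-n}\le1$, so the two cases become $\opt\le1$ and $\opt\ge g$.

Run the $2$-approximation of \cite{KT02} on this instance with $d$ replaced by the uniform metric. Since $\ind{x\ne x'}\le d(x,x')\le\Lambda\ind{x\ne x'}$, its output $h$ satisfies $\cost(h)\le2\Lambda\opt$. If $\cost(h)\le A$, output the instance with reference labeling $h$. Otherwise $\opt>1$, and we output a fixed expensive $n$-instance: one node has assignment cost $g$ on every label, and all other coefficients vanish.
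\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:minimax}}]
Both kinds of instance exist, since otherwise a constant circuit solves $\Gap_n$. Consider the finite zero-sum game in which one player picks a cheap $I$ and an expensive $I'$, and the other picks a circuit $Q$ of size at most $s$ and gains $Q(I)-Q(I')$. If the value is at most $\eta$, take the two marginals of the first player's optimal strategy. The bound is two-sided because circuits can be negated.

Otherwise, some distribution over circuits accepts every cheap instance with probability more than $\eta$ above that of every expensive instance. There are $2^{O(n^3)}$ $n$-instances. By Hoeffding's inequality and a union bound, some sample of $O(n^3/\eta^2)$ circuits estimates all these probabilities within $\eta/2$. Comparing the number of accepting circuits with a threshold solves $\Gap_n$ in size $O(n^3s/\eta^2)$, contrary to the hypothesis.
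\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
(i) Label $G_\ell$ by $J_{1:\ell}$, label the copy of $I_J$ optimally within $X_J$, and give the label $J$ to all nodes of the other copies. Each of the $D-1$ edges $z_\ell z_{\ell+1}$ costs $1/D$. The copy of $I_J$ costs at most $1$. Its edges to $z_D$ cost at most $\Lambda\sum_vb_v/(2A\Lambda)\le1$, because $\sum_vb_v\le2\,\cost(h)\le2A$. Everything else costs zero.

(ii) The first assertion follows from the costs and weights equal to $U$. If $\sigma_{\ell+1}$ is not a child of $\sigma_\ell$, the tree path between them uses the edge above $\sigma_\ell$, which has length $\Delta^{D+1-\ell}$. The edge $z_\ell z_{\ell+1}$ then costs at least $\Delta/D\ge g'$.

Now suppose that $\sigma_D=j\ne J$. Let $S$ be the set of nodes in the copy of $I_j$ whose labels lie outside $X_j$. These labels are leaves other than $j$, so they are at distance at least $\Delta$ from $X_j$. Let $c_{\rm in}$ be the assignment and edge cost incurred within the remaining nodes of the copy, and let $w(\partial S)$ be the weight of the edges of $I_j$ that leave $S$. Counting also the edges from $S$ to $z_D$, the block pays at least
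\[
c_{\rm in}+\Delta\,w(\partial S)+\frac{\Delta}{2A\Lambda}\sum_{v\in S}b_v\ \ge\ c_{\rm in}+\Lambda\,w(\partial S)+\sum_{v\in S}b_v .
\]
The right side is at least the cost in $I_j$ of the labeling that uses $h$ on $S$ and keeps the given labels elsewhere. It is therefore at least $\opt(I_j)\ge g$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rad}}]
Put $x=(\alpha/g)^p$, so that $x\ge1/g$. If $3m\alpha\ge U$, then $x\ge V_0\ge\phi(3m\alpha)$ and we are done. Otherwise Lemma~\ref{lem:block}(ii) applies to every block of every labeling of cost at most $3m\alpha$.

For such a labeling, let $e_1$ count the blocks whose signal labels form a path other than the planted one. Let $e_2$ count the blocks whose signal labels do not form a path. Put $B=3mx$. Using $g'\ge gD^{1/p}$ and $\min\{1,t\}\le t^p$, we get
\[
e_1+e_2\le\min\{m,3m\alpha/g\}\le B,\qquad e_2\le\min\{m,3m\alpha/g'\}\le B/D .
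\]
In particular, $e_1+De_2\le2B$. A block has one planted path, at most $2^D$ other paths, and at most $2^{D^2}$ tuples $(\sigma_1,\ldots,\sigma_D)$ that are not paths. Sum the weight $4^{D(2B-e_1-De_2)}$ over all choices of tuples for the $m$ blocks. Every choice within the budget has weight at least one, so the number of these choices is at most
\[
4^{2DB}\big(1+2^D4^{-D}+2^{D^2}4^{-D^2}\big)^m\le\exp\big(2DB\ln4+2m2^{-D}\big)\le e^{4DB}.
\]
The last step uses $m2^{-D}\le m/g\le B/3$.

On the signal nodes, subtract the matrix of the planted labeling. This does not change the Rademacher complexity, and each difference has squared norm at most $2BDN$. By \eqref{eq:standard}, the signal nodes contribute at most
\[
\sqrt{2BDN}\cdot\sqrt{8DB}=4BD\sqrt N=12R_*x .
\]
The other nodes contribute at most their number, which is $m2^Dn\le m\sqrt N/g\le R_*x$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:budget}}]
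Put $u=R_*g^{-p}\ge1$. At every budget, the isolated nodes add exactly $B_0=(1-2^{1-\kappa})P$ to the Rademacher complexity, and $2^{11}u\le B_0\le2^{12}u+1$. Fix a planted instance and let $\psi(t)=\phi(3mt^{1/p})$ for $t\ge1$. This is a nondecreasing, right-continuous step function. By Lemma~\ref{lem:rad},
\[
\Rad(\F_{3mt^{1/p}})=B_0+\psi(t),\qquad0\le\psi(t)\le13ut .
\]
Taking $t\in[1,2]$ gives the stated bounds on $\Rad(\F_K)$ for every $K\in[3m,3m2^{1/p}]$.

Call $t\in[1,2]$ \emph{bad} if $(I,3mt^{1/p})$ is not $p$-regular. In that case some $t'>t$ satisfies $B_0+\psi(t')>(t'/t)(B_0+\psi(t))$, and hence
\begin{equation}\label{eq:bad}
\psi(t')-\psi(t)>(t'-t)B_0/2 .
\end{equation}
Necessarily $t'<4$, since otherwise the right side is at least $t'B_0/4>13ut'$.

We bound the Lebesgue measure $\omega$ of the bad set by Riesz's rising sun argument. On $[1,4]$ define
\[
\chi(t)=\psi(t)-tB_0/2,\qquad\chi^*(t)=\sup_{t'\in[t,4]}\chi(t').
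\]
The function $\chi^*$ is nonincreasing, and it is $(B_0/2)$-Lipschitz because $\psi$ is nondecreasing. At a bad point, \eqref{eq:bad} gives $\chi(t)<\chi^*(t)$. By right-continuity of $\chi$, the function $\chi^*$ is then constant immediately to the right of $t$. So its derivative vanishes almost everywhere on the bad set, and
\[
(3-\omega)B_0/2\ \ge\ \chi^*(1)-\chi^*(4)\ \ge\ \chi(1)-\chi(4)\ \ge\ 3B_0/2-\psi(4).
\]
Therefore $\omega\le2\psi(4)/B_0\le104/2^{11}<1/16$. By Fubini's theorem, some fixed $t\in[1,2]$ is bad with probability at most $1/16$ over the instance.

It remains to make the budget rational. In every instance of the construction, all costs are integer multiples of $\xi=1/(2^{n+1}A\Lambda D\Delta^D)$. Let $K$ be the largest multiple of $\xi$ not exceeding $K_0=3mt^{1/p}$. Then $K\ge3m$, and $K$ has $O(n+\log m)$ bits. Since $\F_K=\F_{K_0}$ and $\F_{\alpha K}\subseteq\F_{\alpha K_0}$, the pair $(I,K)$ is $p$-regular whenever $(I,K_0)$ is.
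\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:group}}]
Write $\pi\cdot M_v$ for the left translate of the distribution $M_v$ by $\pi\in\Y$. Use the polytope
\[
\M=\Big\{M:\ \sum_{(u,v)}w_{uv}\,\mathrm{TV}(M_u,\pi_{uv}\cdot M_v)\le K\Big\},
\]
over which linear optimization takes polynomial time. For the analysis, fix $f^*\in\F_K$ and $M\in\M$, and put $M'_v=f^*(v)^{-1}\cdot M_v$. The correlated sampling of \cite{KT02} gives random elements $z(v)$ with laws $M'_v$ such that $\Pr[z(u)\ne z(v)]\le2\,\mathrm{TV}(M'_u,M'_v)$. The labeling $f(v)=f^*(v)z(v)$ has marginals $M_v$.

The edges violated by $f^*$ have total weight at most $K$. On any other edge we have $f^*(u)=\pi_{uv}f^*(v)$. Such an edge is violated by $f$ exactly when $z(u)\ne z(v)$, and it satisfies $\mathrm{TV}(M'_u,M'_v)=\mathrm{TV}(M_u,\pi_{uv}\cdot M_v)$. Thus $\En\,\cost(f)\le K+2K$, and Proposition~\ref{prop:upper} applies with $\beta=3$ and $p=1$.
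\end{proof}

\end{document}
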